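\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wdt}{\operatorname{wd}}

\begin{document}
\title[Weighted mean losses with heavy tails]{Functional weak laws for weighted mean losses or gains with heavy tails and unbounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F17, 62G30; Secondary 60E07, 91G70}
\keywords{Time-dependent L-statistic, domain of attraction, Poisson process, Gaussian comparison, risk measure, poverty index}

\begin{abstract}
Weighted Mean Loss or Gain (WMLG) statistics are rank-weighted averages of the costs incurred beyond a threshold. Lo, Sall and Mergane gave a Gaussian law for them, uniformly in time, when costs and weights are bounded, and left heavy tails open. We allow unbounded costs, unbounded weights and an arbitrary time set. We show that a functional limit theorem for one ordinary sample mean, with any stable index $\alpha\in(1,2]$, yields a functional limit theorem for the WMLG statistic with the same normalization. A condition on the headcount is added only when the weights depend on it. The limit is Gaussian, stable, or an explicit nonlinear functional of a Poisson process. No entropy condition and no smoothness of the marginal laws is used. The results are applied to the Kakwani, Shorrocks and proportional hazard statistics and to their variations.
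\end{abstract}

\maketitle

\section{Introduction and motivation}

An insurer who follows a portfolio over time needs to know how much is paid above a retention level, and usually wants the largest claims to count more than the others. A welfare analyst has the same concern for incomes below a poverty line. In both situations we observe a process $Y(t)$, $t\in T$, and we fix a threshold $Z(t)>0$ and a nondecreasing cost function $d\geq0$. An individual is marked at time $t$ if $Y(t)\leq Z(t)$ in the Upper Threshold Based (UTB) case, and if $Y(t)\geq Z(t)$ in the Lower Threshold Based (LTB) case. Let $I(t)$ be the indicator of being marked. The cost is
\[
X(t)=d\bigl(|Y(t)-Z(t)|/Z(t)\bigr)\,I(t).
\]
Given independent copies $(X_i,I_i)$, $i\leq n$, put $Q_n(t)=\sum_iI_i(t)$ and order the costs as $X_{(1)}(t)\geq\dots\geq X_{(n)}(t)$. The Weighted Mean Loss or Gain (WMLG) statistic with weights $w_n$ is
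\begin{equation}\label{Jn}
J_n(t)=\frac1n\sum_{j=1}^{Q_n(t)}w_n(Q_n(t),j)\,X_{(j)}(t).
\end{equation}

The main theorem of Lo, Sall and Mergane \cite[Theorem 2]{LSM} states that $\sqrt n(J_n-J)$ converges to a Gaussian process, where $J$ is the exact index. It concerns the UTB case with bounded costs and bounded weights. It assumes strictly increasing marginal distribution functions and several increment conditions on the terms of a representation from \cite{LS}. The LTB case under heavy tails is left there as an open problem. Yet claims are often heavy-tailed, and a standard premium such as the proportional hazard premium \cite{Wang} has unbounded weights. The recent account \cite{LKD} of the same representation method works with finite-dimensional distributions.

At a fixed time much is known. Mason and Shorack \cite{MS} proved that an L-statistic with a regularly varying score is asymptotically normal exactly when a certain transform of the observation is in the normal domain of attraction. Non-normal limits driven by the extremes are studied in \cite{CHM,Vih,BJP}. Kaji \cite{Kaji} treats finitely many statistics with bounded random weights, under moments of order greater than two.

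Uniformly in $t$, one may go through the empirical process of the sets $(Y(t)\leq y)$. Kuelbs, Kurtz and Zinn \cite{KKZ} give conditions for its convergence, and show that it fails to converge for Brownian motion started at zero. The resulting quantile theorems \cite{KZ} concern levels bounded away from $0$ and $1$, so they do not reach the ranks that matter here. Gaussian limits at rate $\sqrt n$ for certain risk measures indexed by a parameter are used in \cite{GKS,Kra}.

Our aim is a functional theory that covers heavy tails and unbounded weights together. Throughout, $1<\alpha\leq2$, and $(a_n)$ is a regularly varying sequence of index $1/\alpha$ such that either $a_n=\sqrt n$ or $a_n/\sqrt n\to\infty$. Put $p(t)=\E I(t)$ and $p_n(t)=Q_n(t)/n$. We first list the conditions on the weights. As in \cite{LSM}, the letters S and R stand for shape and regularity.

\begin{itemize}
\item[(HS)] There are functions $c(p,u)$ and $v(u)$ such that
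\[
\sup_{t\in T}\max_{j\leq Q_n(t)}\frac1{v(j/n)}\Bigl|w_n(Q_n(t),j)-n\int_{(j-1)/n}^{j/n}c(p_n(t),u)\,du\Bigr|=o_P^*(a_n/n).
\]
\item[(HR1)] The function $v$ is positive, nonincreasing and $C^1$ on $(0,1]$, and $-uv'(u)/v(u)\to\gamma\in[0,1)$ as $u\to0$. We put $v(0)=v(0+)\leq\infty$.
\item[(HR2)] We have $c(p,u)=b(p,u)v(u)$, with $b$ of class $C^1$ on $\mathcal P\times[0,1]$. Here $\mathcal P$ is a compact interval containing all points of $[0,1]$ within some fixed positive distance of the range of $p(\cdot)$.
\end{itemize}

For $v\equiv1$ and $a_n=\sqrt n$, (HS) is the shape condition (HS3) of \cite{LSM}. The choice $v(u)=u^{-\gamma}$ gives weights that blow up at the largest costs. With $S_t(x)=\Pb(X(t)>x)$, the exact index is
\[
J(t)=\int_0^\infty\Phi(p(t),S_t(x))\,dx,\qquad\text{where }\ \Phi(p,s)=\int_0^sc(p,u)\,du .
\]

We shall show that the behaviour of $J_n-J$ is decided by the sample mean of
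\begin{equation}\label{xi}
\xi(t)=\int_0^{X(t)}v(S_t(x))\,dx .
\end{equation}
This is the transform of \cite{MS}, taken at each time, and it is simply $X(t)$ when $v\equiv1$. Whenever this mean obeys a functional limit theorem, so does $J_n$. If $\alpha<2$ and $\gamma>0$, however, $J_n$ is not asymptotically linear, and the limit contains a Poisson correction that we compute. To our knowledge, neither this functional limit nor the Gaussian law under this hypothesis alone was known for unbounded weights.

\section{Our results}

The set $T$ is arbitrary. We write $\|z\|=\sup_{t\in T}|z(t)|$, and $\leadsto$ denotes weak convergence in $\ell^\infty(T)$ in the sense of \cite{VW}. The conditions on the law of the data are the following.

\begin{itemize}
\item[(HL1)] The paths of $\xi$ are bounded and $\sup_t\E\xi(t)<\infty$. There is a countable $T_0\subset T$ such that every $\xi(t)$ is the pointwise limit of a sequence $\xi(t_k)$ with $t_k\in T_0$.
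\item[(HL2)] $\mathbb S_n=a_n^{-1}\sum_{i\leq n}(\xi_i-\E\xi)\leadsto\mathbb S$, for some tight process $\mathbb S$.
\item[(HL3)] This condition is required only if $b$ depends on $p$. If $a_n=\sqrt n$, the class $\{I(t),t\in T\}$ is Donsker. Otherwise, $\|p_n-p\|=o_P^*(a_n/n)$.
\end{itemize}

Let $S_{t,n}$ be the empirical version of $S_t$. Let $U_t(y)=\Pb(\xi(t)>y)$, with empirical version $U_{t,n}$. Define
\[
K(t)=\int_0^\infty\frac{\partial\Phi}{\partial p}(p(t),S_t(x))\,dx,\qquad
W(t)=\int_0^{X(t)}c(p(t),S_t(x))\,dx+K(t)I(t),
\]
\[
\phi(s)=\int_0^sv(u)\,du,\qquad \rho(a,s)=a-s-\frac{\phi(a)-\phi(s)}{v(s)},
\]
and
\[
R_n(t)=\frac n{a_n}\int_0^\infty\rho(U_{t,n}(y),U_t(y))\,dy .
\]
If $v(0)=\infty$, the finiteness of $\xi$ forces $S_{t,n}$ to vanish wherever $S_t$ does, and likewise for $U_{t,n}$ and $U_t$. Such points are left out of all integrals.

\begin{theorem}\label{th1}
Assume (HS), (HR1)--(HR2) and (HL1)--(HL3). Then, uniformly in $t\in T$,
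\begin{equation}\label{rep}
\frac n{a_n}\bigl(J_n(t)-J(t)\bigr)=\frac1{a_n}\sum_{i=1}^n\bigl(W_i(t)-\E W(t)\bigr)-b(p(t),0)R_n(t)+o_P^*(1).
\end{equation}
If $\alpha=2$, then $\|R_n\|=o_P^*(1)$.
\end{theorem}

To describe the limit for $\alpha<2$, fix a finite set $F\subset T$. The vector $(\mathbb S(t))_{t\in F}$ is strictly $\alpha$-stable. Let $\Pi_F$ be a Poisson process on $\R_+^F\setminus\{0\}$ whose intensity is the L\'evy measure $\mu_F$ of this vector. For $t\in F$, let $N_t(y)$ be the number of points of $\Pi_F$ whose $t$-coordinate exceeds $y$. Its mean has the form $\Lambda_t(y)=\sigma(t)y^{-\alpha}$. With the convention $0^0=1$, put
\begin{equation}\label{V}
\mathbb V(t)=\lim_{\varepsilon\to0,\ M\to\infty}\frac1{1-\gamma}\int_\varepsilon^M\Lambda_t(y)^\gamma\bigl\{N_t(y)^{1-\gamma}-\Lambda_t(y)^{1-\gamma}\bigr\}\,dy .
\end{equation}
We shall see that this limit exists in $L^1$. Here is our main result.

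\begin{theorem}\label{th2}
Under the assumptions of Theorem \ref{th1}, $\frac n{a_n}(J_n-J)\leadsto\mathbb L$, where $\mathbb L$ is the following tight process.
\begin{itemize}
\item[(A)] If $a_n=\sqrt n$, then $\mathbb L$ is centered Gaussian with covariance function $\Gamma(t,s)=\operatorname{Cov}(W(t),W(s))$.
\item[(B)] If $\alpha=2$ and $a_n/\sqrt n\to\infty$, then $\mathbb L$ is the Gaussian process $b(p(t),0)\mathbb S(t)$.
\item[(C)] If $\alpha<2$, then $\mathbb L(t)=b(p(t),0)\mathbb V(t)$, where $\mathbb V$ is a tight process with the finite-dimensional laws given by \eqref{V}. If $\gamma=0$, then $\mathbb V$ has the law of the centered stable process $\mathbb S$. If $\gamma>0$ and $\sigma(t)>0$, then $\E\mathbb V(t)<0$.
\end{itemize}
\end{theorem}

For bounded costs and weights, part (A) gives the conclusion of \cite[Theorem 2]{LSM} from central limit theorems for the mean cost and the headcount. The hypotheses of that theorem bear on other processes, and we do not claim that they formally imply ours. The conditions used there to verify them are compared with ours in Sections \ref{kak} and \ref{sho}.

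Condition (HL2) cannot be weakened for the class of statistics considered, since for $c=v\equiv1$ it is the conclusion. At a single time and for $\alpha=2$, it is the condition of \cite{MS}. We do not prove that it is necessary for each individual weight when $T$ is infinite.

Since $T$ is arbitrary, the threshold and the cost function may be made coordinates of $t$. So may the weight: the proofs are unchanged if $w_n$ and $b$ depend on $t$, provided that (HS) holds uniformly and $b$ stays in a compact subset of $C^1$. A UTB cost that is not monotone but satisfies $|d'|\leq M$ is the difference of the monotone costs $d(x)+Mx$ and $Mx$. It is handled by applying the theorem on $T\times\{1,2\}$.

\subsection{The tools}

From now on, $C$ is a constant that may change from line to line, $|\cdot|$ is the Euclidean norm, and $g=(g_i)$ and $e=(e_i)$ are standard Gaussian and Rademacher vectors independent of the data. For $A\subset\R^n$, put $\wdt(A)=\E\sup_{x\in A}\langle g,x\rangle$. We use the following classical facts.

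\begin{itemize}
\item[(F1)] \emph{Sudakov--Fernique} \cite[Theorem 2.2.3]{AT}. Of two bounded Gaussian processes with the same mean function, the one whose increments have larger variances has the larger expected supremum. In particular, $1$-Lipschitz maps do not increase $\wdt$.
\item[(F2)] \emph{Gaussian concentration} \cite[Section 1.1]{LT}. If $f_1,\dots,f_L$ are $k$-Lipschitz on $\R^n$, then $\E\max_l(f_l(g)-\E f_l(g))^2\leq Ck^2\log(2L)$.
\item[(F3)] \emph{Regular variation} \cite[Section 1.5]{BGT}. For each $\delta>0$ and all $m,n$, we have Potter's bound $a_m/a_n\leq C\max_{\pm}(m/n)^{1/\alpha\pm\delta}$. As $u\to0$, $\phi(u)\sim uv(u)/(1-\gamma)$, and $v(su)/v(u)\to s^{-\gamma}$ locally uniformly in $s>0$.
\item[(F4)] \emph{Permanence} \cite[Section 2.10]{VW}. Among classes with uniformly bounded means, the Donsker property is preserved by finite unions, pairwise minima, symmetric convex hulls, and closure under limits that hold both pointwise and in $L^2$.
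\item[(F5)] \emph{Tightness} \cite[Theorems 1.5.4 and 1.5.6]{VW}. Weak convergence to a tight limit is equivalent to finite-dimensional convergence together with asymptotic tightness. Given tight marginals, the latter means that the oscillations on the cells of a suitable finite partition of $T$ are as small as we wish, with limiting probability as close to one as we wish.
\item[(F6)] \emph{Null arrays} \cite[Chapter 15]{Kal}, \cite[Proposition 3.21]{Res}. Under (HL2), for finite $F$, $n\Pb((\xi(t)/a_n)_{t\in F}\in\cdot)\to\mu_F$ vaguely off the origin, with $\mu_F=0$ if $\alpha=2$. Hence the point process of the vectors $(\xi_i(t)/a_n)_{t\in F}$, $i\leq n$, converges in law to $\Pi_F$.
\end{itemize}

By a \emph{cover} $\tau=\{T_1,\dots,T_L\}$ of $T$ we mean a finite partition of $T_0$, each cell being enlarged by all $t$ for which $\xi(t)$ is a pointwise limit along that cell. Put
\[
\|z\|_\tau=\max_l\sup_{s,t\in T_l}|z(s)-z(t)|,\qquad
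\theta_n(\tau)=\frac1{a_n}\E\Bigl\|\sum_{i\leq n}g_i\xi_i\Bigr\|_\tau .
\]
The suprema whose expectations we take reduce to $T_0$ or are bounded by measurable variables. Elsewhere, probabilities are outer probabilities. The first lemma collects consequences of (HL2) and is proved in the Appendix.

\begin{lemma}\label{std}
Assume (HL1)--(HL2).
\begin{itemize}
\item[(a)] $\inf_\tau\limsup_n\theta_n(\tau)=0$, and $\E\|\sum_{i\leq n}g_i\xi_i\|=O(a_n)$.
\item[(b)] If $1<r<\alpha<r'$, then $n\Pb(\|\xi\|>ya_n)\leq C\max(y^{-r},y^{-r'})$ for all $n$ and $y>0$. In particular, $\E\|\xi\|^r<\infty$ for all $r<\alpha$.
\item[(c)] For each $\delta>0$, $\inf_\tau\limsup_nn\Pb(\|\xi\|_\tau>\delta a_n)=0$.
\item[(d)] If $\alpha=2$, then $n\Pb(\|\xi\|>ya_n)\to0$ for each $y>0$.
\end{itemize}
\end{lemma}

The next inequality is the key to the paper. The idea of separating a Lipschitz function from its argument in a Gaussian process is found in Maurer \cite{Mau} and Boedihardjo \cite{Boe}. Uniform bounds for sorted samples and Wasserstein distances are developed by Bartl and Mendelson \cite{BM1,BM2}, and penalized suprema are used in \cite{LRS}. Here we perform the separation after sorting the coordinates. This keeps the penalty intact and reduces the problem to a single random walk.

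Fix $M>0$. For $x\in\R_+^n$ and $z\in\R^n$, put, with $0/0=0$,
\[
N_x(y)=\sum_i1_{(x_i>y)},\quad B_{x,z}(y)=\sum_iz_i1_{(x_i>y)},\quad
\mathcal Q(x,z)=\int_0^M\frac{B_{x,z}(y)^2}{N_x(y)}\,dy .
\]

\begin{lemma}\label{key}
Let $A=A_1\cup\dots\cup A_L\subset\R_+^n$ and $R=\sup_{x\in A}|x|<\infty$. Then, with a universal constant $C$,
\[
\E\sup_{x\in A}\mathcal Q(x,e)\leq C\Bigl\{\max_l\wdt(A_l)+\sqrt{MR}+M\log(2L)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Truncating the coordinates at $M$ leaves $\mathcal Q$ unchanged and increases neither $R$ nor the widths. So assume $A\subset[0,M]^n$. Let $f$ range over the $1$-Lipschitz functions on $[0,M]$ with $f(0)=0$, acting on vectors coordinatewise, and put
\[
V(x,z)=\sup_f\Bigl\{2\langle z,f(x)\rangle-\int_0^Mf'(y)^2N_x(y)\,dy\Bigr\}.
\]
Since $\langle z,f(x)\rangle=\int f'B_{x,z}$, optimizing $f'(y)$ for each $y$ gives
\[
V(x,z)=\int_0^MN_x\,h(B_{x,z}/N_x)\,dy,\qquad
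h(r)=\begin{cases}r^2,&|r|\leq1,\\2|r|-1,&|r|>1.\end{cases}
\]
Thus $V\leq\mathcal Q$, with equality when $z$ is a vector of signs. As $V$ is convex in $z$, Jensen's inequality gives
\[
\E\sup_A\mathcal Q(x,e)\leq\E\sup_AV(x,\kappa g),\qquad\kappa=\sqrt{\pi/2}.
\]
The function $\sqrt h$ is $1$-Lipschitz and $\mathcal Q(x,z)\leq M|z|^2$. Hence $z\mapsto V(x,z)^{1/2}$ is $\sqrt M$-Lipschitz. By (F2), applied to the functions $\sup_{A_l}V(x,\kappa\,\cdot)^{1/2}$,
\begin{equation}\label{cells}
\E\sup_AV(x,\kappa g)\leq2\max_l\E\sup_{A_l}V(x,\kappa g)+CM\log(2L).
\end{equation}

Let $x^*$ be the nonincreasing rearrangement of $x$. Recall that $|x^*-\tilde x^*|\leq|x-\tilde x|$, and note that $|f(\tilde x)-\tilde f(\tilde x)|=|f(\tilde x^*)-\tilde f(\tilde x^*)|$. Therefore
\begin{align*}
|f(x)-\tilde f(\tilde x)|&\leq|f(x)-f(\tilde x)|+|f(\tilde x^*)-f(x^*)|+|f(x^*)-\tilde f(\tilde x^*)|\\
&\leq2|x-\tilde x|+|f(x^*)-\tilde f(\tilde x^*)|.
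\end{align*}
Also $N_x=N_{x^*}$. Let $g'$ be an independent copy of $g$. By (F1), the expected supremum over $(x,f)$ of $2\kappa\langle g,f(x)\rangle-\int f'^2N_x$ is at most that of
\[
2\kappa\sqrt8\,\langle g',x\rangle+2\kappa\sqrt2\,\langle g,f(x^*)\rangle-\int f'^2N_{x^*}.
\]
It follows that
\begin{equation}\label{sort}
\E\sup_{A_l}V(x,\kappa g)\leq C\wdt(A_l)+C\,\E\sup_{A_l}\mathcal Q(x^*,g).
\end{equation}
With $x^*_{n+1}=0$, we have
\[
\mathcal Q(x^*,g)=\sum_{k=1}^n(x_k^*-x_{k+1}^*)\frac{(g_1+\dots+g_k)^2}k .
\]
The differences $x_k^*-x_{k+1}^*$ with $2^j\leq k<2^{j+1}$ add up to at most
\[
x^*_{2^j}\leq\min(M,R2^{-j/2})\leq\sqrt{MR}\,2^{-j/4}.
\]
By Doob's inequality, the maximum of $(g_1+\dots+g_k)^2/k$ over the same block has mean at most $8$. Summing over $j$ bounds the last term of \eqref{sort} by $C\sqrt{MR}$. Together with \eqref{cells}, this proves the lemma.
\end{proof}

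We apply this to the Hellinger-type discrepancy $D(a,s)=(a-s)^2/(a+s)$. Put
\[
\mathcal D_n(\varepsilon,M)=\frac n{a_n}\sup_{t\in T}\int_{\varepsilon a_n}^{Ma_n}D(U_{t,n}(y),U_t(y))\,dy .
\]

\begin{lemma}\label{hel}
Under (HL1)--(HL2),
\[
\lim_{\varepsilon\to0}\limsup_n\E\mathcal D_n(0,\varepsilon)=0,\qquad
\lim_{M\to\infty}\limsup_n\E\mathcal D_n(M,\infty)=0 .
\]
Moreover, $\limsup_n\E\mathcal D_n(0,\infty)$ is finite, and it is zero if $\alpha=2$.
\end{lemma}

\begin{proof}
Let $x(t)=(\xi_i(t))_{i\leq n}$, and let $x'(t)$ come from an independent sample. The function $D$ is convex and homogeneous of degree one. By Jensen's inequality,
\[
a_n\E\mathcal D_n(0,\varepsilon)\leq\E\sup_t\int_0^{\varepsilon a_n}\frac{(N_{x(t)}-N_{x'(t)})^2}{N_{x(t)}+N_{x'(t)}}\,dy .
\]
Exchange $\xi_i$ and $\xi_i'$ whenever $e_i=-1$. This preserves the joint law and the denominator, and turns the numerator into $(B_{x(t),e}-B_{x'(t),e})^2$. Since $(B-B')^2/(N+N')\leq B^2/N+B'^2/N'$, the right side is at most $2\E\sup_t\mathcal Q(x(t),e)$, with $M=\varepsilon a_n$.

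Apply Lemma \ref{key}, given the sample, to $A_l=\{x(t),t\in T_l\}$. Writing $\E_g$ for expectation in $g$, we have
\[
\max_l\wdt(A_l)\leq\E_g\Bigl\|\sum_ig_i\xi_i\Bigr\|_\tau,\qquad R\leq\kappa\,\E_g\Bigl\|\sum_ig_i\xi_i\Bigr\|.
\]
By Lemma \ref{std}(a),
\[
\E\mathcal D_n(0,\varepsilon)\leq C\{\theta_n(\tau)+\sqrt\varepsilon+\varepsilon\log(2L)\}.
\]
Let $n\to\infty$, then $\varepsilon\to0$, and finally take the infimum over $\tau$. This proves the first limit.

Next, $D(a,s)\leq a+s$ gives, for every $M>0$,
\[
\E\mathcal D_n(M,\infty)\leq2\int_M^\infty n\Pb(\|\xi\|>ya_n)\,dy .
\]
The other statements follow from Lemma \ref{std}(b) and (d) by dominated convergence.
\end{proof}

\subsection{Proofs of the general laws}

\begin{proof}[Proof of Theorem \ref{th1}]
By (HR1) and (F3), we have $|uv'(u)|\leq Cv(u)$, $v(u/2)\leq Cv(u)$ and $\phi(u)\leq Cuv(u)$ on $(0,1]$. We claim that, whenever $v(s)<\infty$,
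\begin{equation}\label{elem}
\begin{gathered}
|\phi(a)-\phi(s)|\leq Cv(s)|a-s|,\qquad\phi(a)\leq Cv(s)(a+s),\\
0\leq\rho(a,s)\leq CD(a,s).
\end{gathered}
\end{equation}
Indeed, $\phi$ is concave, so $\rho\geq0$, and every chord with endpoint $s$ has slope at most $\phi(s)/s$, or $v(0)$ if $s=0$. This gives the first two bounds. If $|a-s|\leq s/2$, the last bound follows from Taylor's formula. Otherwise, $\rho\leq C|a-s|\leq5CD$.

The substitution $y=\int_0^xv(S_t)$ gives, for any $\Psi$ with $\Psi(0,0)=0$,
\begin{equation}\label{cv}
\int_0^\infty\Psi(S_{t,n},S_t)\,v(S_t)\,dx=\int_0^\infty\Psi(U_{t,n},U_t)\,dy .
\end{equation}
All the estimates below are uniform in $t$. We have
\[
\int(U_{t,n}+U_t)\,dy\leq\frac1n\sum_i\|\xi_i\|+\E\|\xi\|=O_P(1).
\]
By \eqref{elem} and \eqref{cv}, $\int\phi(S_{t,n})\,dx=O_P(1)$, and $J$ and $K$ are bounded.

\emph{The discrete weights.} We have $v(j/n)/n\leq\phi(j/n)-\phi((j-1)/n)$. Summation by parts and (HS) give
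\[
J_n(t)=\int\Phi(p_n(t),S_{t,n})\,dx+o_P^*(a_n/n)\int\phi(S_{t,n})\,dx .
\]

\emph{The headcount.} This step is void if $b$ does not depend on $p$. Write $p=p(t)$, and let $\omega$ be the modulus of continuity of $\partial_pb$. For $p'\in\mathcal P$,
\[
|\partial_p\Phi(p',a)-\partial_p\Phi(p,s)|\leq\omega(|p'-p|)\phi(a)+Cv(s)|a-s| .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{hel},
\[
\int|U_{t,n}-U_t|\,dy\leq\Bigl(\frac{a_n}n\mathcal D_n(0,\infty)\int(U_{t,n}+U_t)\,dy\Bigr)^{1/2}=o_P(1).
\]
Integrating over $p'$ between $p$ and $p_n(t)$, and using (HL3), we obtain
\[
\int\{\Phi(p_n(t),S_{t,n})-\Phi(p,S_{t,n})\}\,dx=K(t)(p_n(t)-p)+o_P^*(a_n/n).
\]

\emph{The ranks.} Since $b$ is Lipschitz, \eqref{elem} gives
\begin{align*}
\Phi(p,a)-\Phi(p,s)&=b(p,s)\{\phi(a)-\phi(s)\}+O\bigl(v(s)(a-s)^2\bigr)\\
&=c(p,s)(a-s)-v(s)\bigl\{b(p,0)\rho(a,s)+O\bigl((a+s)D(a,s)\bigr)\bigr\}.
\end{align*}
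Take $a=S_{t,n}(x)$ and $s=S_t(x)$, and integrate. The first term, added to $K(t)(p_n(t)-p)$, is the centered sample mean of $W(t)$. By \eqref{cv}, the second is $-b(p,0)a_nR_n(t)/n$. The last one, multiplied by $n/a_n$, is at most a constant times
\[
\mathcal D_n(0,\varepsilon)+\mathcal D_n(0,\infty)\sup_t\{U_{t,n}(\varepsilon a_n)+U_t(\varepsilon a_n)\}.
\]
For fixed $\varepsilon$, this supremum is $O_P(1/n)$ by Lemma \ref{std}(b). Lemma \ref{hel} now yields \eqref{rep}. It also yields the last assertion, because $\|R_n\|\leq C\mathcal D_n(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Fix $r\in(1,\alpha)$. Let $q_t(u)$ be the length of the interval $\{y\geq0:U_t(y)>u\}$. By Markov's inequality, $q_t(u)\leq C_0u^{-1/r}$ with $C_0$ independent of $t$. The first term of $W(t)$ equals $\int_0^{\xi(t)}b(p(t),U_t(y))\,dy$. By Fubini's theorem,
\begin{equation}\label{dec}
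\begin{gathered}
W(t)=b(p(t),0)\xi(t)+\widetilde W(t)+K(t)I(t),\\
\widetilde W(t)=\int_0^1\partial_ub(p(t),u)\,\{\xi(t)\wedge q_t(u)\}\,du .
\end{gathered}
\end{equation}

\emph{Part (A).} By (HL2) and (F4), the class
\[
\mathcal F=\{(k\xi(t))\wedge q:\ t\in T,\ 0\leq k\leq1,\ 0\leq q\leq C_0\}
\]
is Donsker. Now $\xi(t)\wedge q_t(u)$ is $u^{-1/r}$ times an element of $\mathcal F$, and $u^{-1/r}$ is integrable. So the Riemann sums of $\widetilde W(t)$ at the points $j/m$, $1\leq j\leq m$, lie in a fixed multiple of the symmetric convex hull of $\mathcal F$. They converge pointwise and boundedly. By \eqref{dec}, (HL3) and (F4), the class $\{W(t),t\in T\}$ is Donsker, and Theorem \ref{th1} concludes.

\emph{Part (B), and a reduction for part (C).} Suppose that $a_n/\sqrt n\to\infty$, and put
\[
\Delta_n(M)=\sup_{t\in T,\ 0\leq q\leq M}\Bigl|\sum_i\bigl\{\xi_i(t)\wedge q-\E(\xi(t)\wedge q)\bigr\}\Bigr| .
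\]
By symmetrization, $\E\Delta_n(M)\leq C\,\E\sup_{t,q}|\langle g,x(t)\wedge q\rangle|$, with $x(t)$ and $A_l$ as in the proof of Lemma \ref{hel}. Condition on the sample. We have
\[
|x\wedge q-\tilde x\wedge\tilde q|^2\leq2|x-\tilde x|^2+2n(q-\tilde q)^2,
\]
and $q=0$ gives the zero vector. By (F1), the supremum over one cell $T_l$ therefore has mean at most $C\{\wdt(A_l)+M\sqrt n\}$. It is an $M\sqrt n$-Lipschitz function of $g$, so (F2) gives
\[
\E\Delta_n(M)\leq C\{a_n\theta_n(\tau)+M\sqrt{n\log(2L)}\}.
\]
Consequently,
\[
\frac1{a_n}\Bigl\|\sum_i(\widetilde W_i-\E\widetilde W)\Bigr\|\leq\frac C{a_n}\int_0^1\Delta_n(C_0u^{-1/r})\,du,
\]
and the right side has mean at most $C\theta_n(\tau)+o(1)$ for every $\tau$. It thus tends to zero in probability. The term $K(t)I(t)$ is negligible by (HL3). Hence, uniformly in $t$,
\begin{equation}\label{red}
\frac n{a_n}(J_n(t)-J(t))=b(p(t),0)\{\mathbb S_n(t)-R_n(t)\}+o_P^*(1).
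\end{equation}
This proves (B).

\emph{Part (C).} We must show that $\mathbb S_n-R_n\leadsto\mathbb V$. Put
\[
N_{t,n}(y)=nU_{t,n}(a_ny),\qquad\Lambda_{t,n}(y)=nU_t(a_ny),\qquad\rho_n(a,s)=n\rho(a/n,s/n).
\]
Then $R_n(t)=\int_0^\infty\rho_n(N_{t,n},\Lambda_{t,n})\,dy$. By (F3), $\rho_n$ converges uniformly on compact subsets of $[0,\infty)\times(0,\infty)$ to
\[
\rho_*(a,s)=a-s-\frac{s^\gamma(a^{1-\gamma}-s^{1-\gamma})}{1-\gamma}.
\]
This function is continuous on $[0,\infty)^2$, and it vanishes identically if $\gamma=0$. Both $\rho_n$ and $\rho_*$ lie between $0$ and $CD$.

Fix $0<\varepsilon<M$, and let $\nu_n$ be the number of $i\leq n$ with $\|\xi_i\|>\varepsilon a_n$. On $[\varepsilon,M]$ we have $N_{t,n}\leq\nu_n$ and $\Lambda_{t,n}\leq\E\nu_n\leq C$. If $s$ and $t$ lie in the same cell of $\tau$, then
\begin{equation}\label{osc}
\int_\varepsilon^M|N_{t,n}-N_{s,n}|\,dy\leq\Omega_n,\qquad
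\int_\varepsilon^M|\Lambda_{t,n}-\Lambda_{s,n}|\,dy\leq\E\Omega_n,
\end{equation}
where $\Omega_n=\sum_i\min(\|\xi_i\|_\tau/a_n,M)1_{(\|\xi_i\|>\varepsilon a_n)}$. For every $\delta>0$,
\[
\E\Omega_n\leq\delta\,\E\nu_n+Mn\Pb(\|\xi\|_\tau>\delta a_n).
\]
By Lemma \ref{std}(c), $\limsup_n\E\Omega_n$ is as small as we wish for a suitable $\tau$.

We first show that $\rho_n$ may be replaced by $\rho_*$, that is,
\begin{equation}\label{repl}
\sup_t\int_\varepsilon^M|\rho_n-\rho_*|(N_{t,n},\Lambda_{t,n})\,dy=o_P^*(1).
\end{equation}
Let $E_t=\{y\in[\varepsilon,M]:\Lambda_{t,n}(y)<\delta\}$. Off $E_t$, the integrand is uniformly $o_P^*(1)$, because $\nu_n=O_P(1)$. On $E_t$, it is at most $C(N_{t,n}+\delta)$. The sets $E_t$ are nested intervals. In each cell we can therefore choose $t_l$, depending on $n$ and $\delta$, such that $E_t\setminus E_{t_l}$ has length at most $\delta$ for all $t\in T_l$. By \eqref{osc},
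\[
\sup_t\int_{E_t}N_{t,n}\,dy\leq\Omega_n+\delta\nu_n+\sum_{l=1}^L\int_{E_{t_l}}N_{t_l,n}\,dy .
\]
The right side has mean at most $\E\Omega_n+C\delta+LM\delta$. Letting $n\to\infty$, then $\delta\to0$, and then choosing $\tau$, we obtain \eqref{repl}.

We turn to tightness. Put $R_n^{\varepsilon,M}(t)=\int_\varepsilon^M\rho_*(N_{t,n},\Lambda_{t,n})\,dy$. By \eqref{repl} and Lemma \ref{hel}, $\|R_n-R_n^{\varepsilon,M}\|$ tends to zero in probability when $n\to\infty$ and then $\varepsilon\to0$, $M\to\infty$. On a compact square, uniform continuity gives, for each $\delta>0$,
\[
|\rho_*(a,s)-\rho_*(a',s')|\leq\delta+C_\delta(|a-a'|+|s-s'|).
\]
On the event $(\nu_n\leq k)$, the process $R_n^{\varepsilon,M}$ is thus bounded, and \eqref{osc} yields
\[
\|R_n^{\varepsilon,M}\|_\tau\leq M\delta+C_{\delta,k}(\Omega_n+\E\Omega_n).
\]
Choosing $k$, $\delta$ and $\tau$ in this order shows, by (F5), that $R_n^{\varepsilon,M}$ is asymptotically tight. Hence so are $R_n$ and $\mathbb S_n-R_n$.

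It remains to identify the finite-dimensional limits. We have
\[
\mathbb S_n(t)=\int_0^\infty(N_{t,n}-\Lambda_{t,n})\,dy .
\]
Take $r'\in(\alpha,2)$ in Lemma \ref{std}(b). For $\varepsilon<1<M$, the part of this integral over $(0,\varepsilon)$ has variance at most $\int_0^\varepsilon2y\Lambda_{t,n}(y)\,dy\leq C\varepsilon^{2-r'}$. The part over $(M,\infty)$ has $L^1$ norm at most $CM^{1-r}$. So $\mathbb S_n(t)-R_n(t)$ is approximated in probability, in the same iterated limit, by
\[
\int_\varepsilon^M(N_{t,n}-\Lambda_{t,n})\,dy-R_n^{\varepsilon,M}(t)
=\frac1{1-\gamma}\int_\varepsilon^M\Lambda_{t,n}^\gamma\bigl(N_{t,n}^{1-\gamma}-\Lambda_{t,n}^{1-\gamma}\bigr)\,dy .
\]
By (F6), $\Lambda_{t,n}\to\Lambda_t$ uniformly on $[\varepsilon,M]$. The integral is a continuous function of $\Lambda_{t,n}$ and of the finitely many points with a coordinate above $\varepsilon$. These variables therefore converge in law, jointly for $t\in F$, to the truncated integrals in \eqref{V}.

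Those integrals converge in $L^1$. For their linear part, the two bounds just used apply to $N_t$ and $\Lambda_t$. For the rest,
\[
\E\rho_*(N_t,\Lambda_t)\leq C\,\E D(N_t,\Lambda_t)\leq C\min(1,2\Lambda_t),
\]
which is integrable in $y$. The usual approximation theorem \cite[Theorem 3.2]{Bil} gives the finite-dimensional convergence, and (F5) gives $\mathbb S_n-R_n\leadsto\mathbb V$.

Finally, $\E\mathbb V(t)=-\int_0^\infty\E\rho_*(N_t,\Lambda_t)\,dy$. This is negative if $\gamma>0$ and $\sigma(t)>0$. If $\gamma=0$, it is zero, and $R_n^{\varepsilon,M}=0$ shows that $\|R_n\|=o_P^*(1)$, so that $\mathbb V$ has the law of $\mathbb S$.
\end{proof}

\subsection{Special cases}

We now give conditions on the data under which the three regimes can be read off directly. Let $T=[0,1]$, $0<h\leq1$, $\beta>1$, and
\[
H=1+\|X\|+\sup_{s\neq t}\frac{|X(t)-X(s)|}{|t-s|^h}.
\]

\begin{itemize}
\item[(H1)] For all $x>0$, $\Pb(H>x)\leq Cx^{-\beta}$ and $\inf_tS_t(x)\geq C^{-1}(1+x)^{-\beta}$.
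\item[(H2)] For every finite $F$, $x^\beta\Pb(x^{-1}(X(t))_{t\in F}\in\cdot)$ converges vaguely off the origin as $x\to\infty$.
\item[(H3)] The paths of $Y-Z$ are $h$-H\"older, with a constant that has a finite moment of some positive order. For some $h'>0$, $\sup_t\Pb(|Y(t)-Z(t)|\leq\delta)\leq C\delta^{h'}$.
\end{itemize}

\begin{theorem}\label{th3}
Let $v(u)=u^{-\gamma}$ and suppose that $\lambda=\gamma+1/\beta<1$. Under (H1)--(H2), conditions (HL1)--(HL2) hold with the following normalizations:
\[
\begin{array}{c|c|c}
 & a_n & \text{part of Theorem \ref{th2}}\\ \hline
\lambda<1/2 & \sqrt n & \mathrm{(A)}\\
\lambda=1/2 & \sqrt{n\log n} & \mathrm{(B)}\\
\lambda>1/2 & n^{\lambda} & \mathrm{(C)},\ \alpha=1/\lambda .
\end{array}
\]
In the last two cases, every $\mathbb S(t)$ is nondegenerate. In the last case, $\Pb(\mathbb V(t)>x)\geq C^{-1}x^{-\beta}$ for large $x$, so $\mathbb V(t)$ is not Gaussian. Condition (H3) implies (HL3) in all cases.
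\end{theorem}

The proof is in the Appendix. For an example, take the LTB case with $d(x)=x$, a constant threshold and $Y(t)=Pe^{B(t)}$, where $P$ is Pareto with index $\beta$ and $B$ is an independent Brownian motion. For $h<1/2$, the H\"older norm of $e^B$ has all moments, and $\log Y(t)$ has a density bounded by $\beta$. Conditioning on $B$ then gives (H1)--(H3).

\subsection{The Kakwani case}\label{kak}

For $k\geq1$, let $w_n(q,j)=q(q-j+1)^k/\sum_{i\leq q}i^k$. The value $k=1$ gives the Sen statistic. Suppose that $\inf_tp(t)>0$. Take $v\equiv1$ and $b(p,u)=(k+1)(1-u/p)^k$, with the power extended as an odd function for $u>p$. Then (HR2) holds, and under (HL3) the error in (HS) is $O_P^*(1/n)$. Here $\xi=X$. With $\bar G_t=1-S_t/p(t)$,
\[
W(t)=(k+1)\int_0^{X(t)}\bar G_t^{\,k}\,dx+I(t)\int_0^\infty\bigl\{1-(k+1)\bar G_t^{\,k}+k\bar G_t^{\,k+1}\bigr\}\,dx .
\]
Thus the Gaussian law holds, for UTB and LTB statistics alike, as soon as the cost and the headcount satisfy the central limit theorem. In regimes (B) and (C), the limit is $(k+1)\mathbb S$.

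In \cite{LSM}, the Kakwani case is obtained under the condition
\[
\Pb(Y(s)\leq u<Y(t))\leq K|t-s|^{1+r}\quad\text{for all }s,t,u,
\]
with $r>0$. Cutting $[s,t]$ into $m$ equal parts bounds the same probability by $Km^{-r}|t-s|^{1+r}$. That condition therefore forces $Y(s)=Y(t)$ almost surely. Condition (H3) allows individuals to move and to cross the threshold.

\section{The Shorrocks--Thon and proportional hazard cases}\label{sho}

The weights of this section do not depend on the headcount, so (HL3) is not needed.

The Shorrocks weights $w_n(q,j)=(2n-2j+1)/n$ satisfy (HS) exactly, with $v\equiv1$ and $c(p,u)=2(1-u)$. The Thon weights differ from them by $O(1/n)$. We get
\[
W(t)=2\int_0^{X(t)}(1-S_t(x))\,dx
\]
in regime (A), and the limit $2\mathbb S$ in regimes (B) and (C). On a compact interval, regime (A) holds whenever $X$ is continuous and square integrable with $\E|X(t)-X(s)|^2\leq K|t-s|^{1+r}$, by Kolmogorov's tightness criterion. Consider in particular the UTB setting of \cite{LSM}, with nonnegative incomes and a Lipschitz cost such that $d(0)=0$. There this bound follows from the two increment conditions imposed on $Y$ and $Z$. The other conditions on the marginal and bivariate laws can be dropped.

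The proportional hazard premium is $J(t)=\int_0^\infty S_t(x)^{1-\gamma}dx$, with $0<\gamma<1$. Its empirical version has the weights
\[
w_n(q,j)=n\bigl\{(j/n)^{1-\gamma}-((j-1)/n)^{1-\gamma}\bigr\}.
\]
Here (HS) is again exact, with $v(u)=u^{-\gamma}$ and $b\equiv1-\gamma$. The limit in regime (C) is $(1-\gamma)\mathbb V$. Under (H1)--(H2), Theorem \ref{th3} shows that the Gaussian law at rate $\sqrt n$ holds if and only if $\gamma+1/\beta<1/2$, within the range $\gamma+1/\beta<1$ where the premium is finite. For instance, if $\beta=5$ and $\gamma=2/5$, the costs have four finite moments. The rate is nevertheless $n^{2/5}$, and the limit is non-Gaussian with a negative mean at every time.

\section{Estimation of the WMLG statistic variation}

Changes of risk between two dates are measured by $\Delta J(t,s)=J(s)-J(t)$ and $\Delta RJ(t,s)=\Delta J(t,s)/J(t)$. Let $\Delta J_n$ and $\Delta RJ_n$ be their empirical versions.

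\begin{theorem}\label{th4}
Under the assumptions of Theorem \ref{th1}, we have in $\ell^\infty(T^2)$
\[
\frac n{a_n}(\Delta J_n-\Delta J)\leadsto\{\mathbb L(s)-\mathbb L(t)\}_{t,s}.
\]
If moreover $\inf_tJ(t)>0$, then
\[
\frac n{a_n}(\Delta RJ_n-\Delta RJ)\leadsto\Bigl\{\frac{\mathbb L(s)}{J(t)}-\frac{J(s)\mathbb L(t)}{J(t)^2}\Bigr\}_{t,s}.
\]
\end{theorem}

\begin{proof}
The first statement is the continuous mapping theorem. For the second, write
\[
\Delta RJ_n(t,s)-\Delta RJ(t,s)=\frac{J_n(s)-J(s)-\{J(s)/J(t)\}\{J_n(t)-J(t)\}}{J_n(t)},
\]
and use $\|J_n-J\|=o_P^*(1)$ with Slutsky's lemma.
\end{proof}

In regime (A), this supports Gaussian bands that hold simultaneously for all pairs of dates. In the other regimes, the errors must be measured on the larger scale $a_n/n$.

\section{Conclusion}

A functional limit theorem for the mean of $\xi$, together with a condition on the headcount when the weights involve it, determines the weak law of the time-dependent WMLG statistic. This settles the heavy-tailed LTB problem raised in \cite{LSM} for all domains of attraction with index in $(1,2]$, and it also covers unbounded weights. The linear representation survives when $\alpha=2$ or $\gamma=0$. Otherwise it must be completed by the Poisson term. We have not treated $\alpha\leq1$, weights with jumps, or the estimation of the limit law in regime (C).

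\section{Appendix}

\begin{proof}[Proof of Lemma \ref{std}]
We work on $T_0$. Let $\zeta_i=\xi_i-\xi_i'$, where the $\xi_i'$ are independent copies, and let $\Sigma_m=\sum_{i\leq m}\zeta_i$. Consider a seminorm $q$ and a number $\eta>0$ such that
\begin{equation}\label{small}
\Pb(q(\Sigma_m)>\eta a_m)\leq1/24\quad\text{for all large }m,\qquad q(\E\xi)\leq\eta .
\end{equation}
By (HL1), (HL2) and (F5), this holds for $q=\|\cdot\|$ with some $\eta$. It also holds for every $\eta>0$ with $q=\|\cdot\|_\tau$ and a suitable $\tau$.

We use the inequalities of L\'evy and Hoffmann-J{\o}rgensen for symmetric summands \cite[Propositions 2.3 and 6.8]{LT}. They state that
\[
\Pb\bigl(\max_{i\leq m}q(\zeta_i)>u\bigr)\leq2\Pb(q(\Sigma_m)>u),
\]
and that $\E q(\Sigma_m)\leq6\,\E\max_{i\leq m}q(\zeta_i)+6u$ whenever $\Pb(q(\Sigma_m)>u)\leq1/24$.

The first inequality and \eqref{small} give
\begin{equation}\label{tail}
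m\Pb(q(\zeta_1)>\eta a_m)\leq1\quad\text{for all large }m .
\end{equation}
For $q=\|\cdot\|$ and a median $m_0$ of $\|\xi\|$, we have $\Pb(\|\xi\|>u+m_0)\leq2\Pb(\|\zeta_1\|>u)$. Hence $m\Pb(\|\xi\|>Ca_m)\leq C$ for all $m$, and Potter's bound gives (b).

By \eqref{tail} and Potter's bound again, since $\alpha>1$, we have for large $m$
\[
\E\max_{i\leq m}q(\zeta_i)\leq\eta a_m+\sum_{k\geq0}\eta a_{2^{k+1}m}2^{-k}\leq C\eta a_m .
\]
The second inequality then gives $r(m):=\E q(\Sigma_m)\leq C\eta a_m+C_q$ for all $m\geq1$, where $C$ depends only on the sequence $(a_n)$.

We pass to Gaussian multipliers by the usual layer argument. Let $n_u$ be the number of $i\leq n$ with $|g_i|>u$. Use the symmetry of the $\zeta_i$, the identity $|g_i|=\int_0^\infty1_{(|g_i|>u)}du$, and the bound $a_m\leq Ca_n(m/n)^{1/3}$ for $m\leq n$. They give
\begin{align*}
\E q\Bigl(\sum_{i\leq n}g_i\zeta_i\Bigr)&\leq\int_0^\infty\E r(n_u)\,du\\
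&\leq C\eta a_n\int_0^\infty\Pb(|g_1|>u)^{1/3}du+C_q\,\E\max_{i\leq n}|g_i|=C\eta a_n+o(a_n).
\end{align*}
By Jensen's inequality, $\E q(\sum g_i\xi_i)\leq\E q(\sum g_i\zeta_i)+\sqrt n\,q(\E\xi)$. Since $\sqrt n\leq Ca_n$, this proves (a).

Jensen's inequality also gives $\E\max_{i\leq n}\|\xi_i\|_\tau\leq2a_n\theta_n(\tau)$. By Markov's inequality and independence, $n\Pb(\|\xi\|_\tau>\delta a_n)\leq4\theta_n(\tau)/\delta$ as soon as $\theta_n(\tau)\leq\delta/4$. This proves (c).

Finally, pick $t_l\in T_l$ for each $l$. Then
\[
\Pb(\|\xi\|>2ya_n)\leq\sum_l\Pb(\xi(t_l)>ya_n)+\Pb(\|\xi\|_\tau>ya_n),
\]
and (d) follows from (F6) and (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By (H1),
\[
S_t(x)^{-\gamma}\leq C(1+x)^{\beta\gamma},\qquad
|S_t(x)^{-\gamma}-S_s(x)^{-\gamma}|\leq C(1+x)^{\beta\gamma+\beta}|S_t(x)-S_s(x)| .
\]
The difference $|S_t(x)-S_s(x)|$ is at most the probability that $x$ lies between $X(s)$ and $X(t)$. Since $\beta>1$,
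\[
\int_0^y(1+x)^\beta|S_t-S_s|\,dx\leq|t-s|^h\,\E\bigl[H\min(H,1+y)^\beta\bigr]\leq C(1+y)|t-s|^h .
\]
Now write
\[
\xi(t)-\xi(s)=\int_{X(s)}^{X(t)}S_t^{-\gamma}\,dx+\int_0^{X(s)}(S_t^{-\gamma}-S_s^{-\gamma})\,dx .
\]
With $\Xi=H^{1+\beta\gamma}$, the preceding bounds give
\[
\|\xi\|\leq C\Xi,\qquad|\xi(t)-\xi(s)|\leq C\Xi|t-s|^h,\qquad\Pb(\Xi>y)\leq Cy^{-1/\lambda}.
\]
Thus (HL1) holds. By symmetrization and Dudley's entropy bound \cite[Corollary 2.2.8]{VW}, applied given the sample,
\[
\E\sup_{|t-s|\leq\delta}|\mathbb S_n(t)-\mathbb S_n(s)|\leq\frac{C\delta^{h/2}}{a_n}\,\E\Bigl(\sum_i\Xi_i^2\Bigr)^{1/2}.
\]
The last expectation is at most $\{n\E(\Xi\wedge a_n)^2\}^{1/2}+n\E(\Xi-a_n)_+$, which is $O(a_n)$ in each of the three cases. So $\mathbb S_n$ is asymptotically equicontinuous.

For $\lambda<1/2$, the finite-dimensional convergence is the ordinary central limit theorem. For the other cases, (H1) and (H2) give $S_t(x)\sim\ell_tx^{-\beta}$ with $\ell_t>0$. Hence
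\[
\int_0^xS_t(u)^{-\gamma}du\sim\ell_t^{-\gamma}x^{\beta\lambda}/(\beta\lambda).
\]
It follows that $y^{1/\lambda}\Pb(y^{-1}(\xi(t))_{t\in F}\in\cdot)$ converges vaguely to a measure with nonzero marginals. For $\lambda>1/2$, this is the condition for attraction to a $1/\lambda$-stable law with norming $n^\lambda$. For $\lambda=1/2$, the second moments truncated at $y$, divided by $\log y$, converge to a matrix with positive diagonal. This gives a Gaussian limit with norming $\sqrt{n\log n}$. See \cite[Chapter 15]{Kal} for both criteria. Thus (HL2) holds.

Let $\lambda>1/2$, so that $\sigma(t)>0$ and $\alpha\gamma<1$. The integrand in \eqref{V} increases with $N_t$. Its integral over $(0,1)$ is therefore bounded below by a finite random variable that depends only on the points whose $t$-coordinate is at most $1$. Independently of these points, some point has $t$-coordinate above a large level $y$ with probability at least $C^{-1}y^{-\alpha}$. On that event, the integral over $(1,\infty)$ is at least
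\[
\int_1^y\Lambda_t^\gamma-\int_1^\infty\Lambda_t\geq C^{-1}y^{1-\alpha\gamma}-C .
\]
Since $\alpha/(1-\alpha\gamma)=\beta$, the tail bound follows.

Finally, assume (H3), and let $H'$ be the H\"older constant of $Y-Z$. On an interval of length $\delta$ containing $t_0$, all the $I(t)$ lie between the two indicators obtained at time $t_0$ by shifting the threshold by $\pm H'\delta^h$. These two indicators differ with probability at most
\[
\Pb(H'>\delta^{-h/2})+C\delta^{hh'/2},
\]
which is bounded by a constant times a positive power of $\delta$. The class $\{I(t),t\in T\}$ thus has polynomial $L^2$ bracketing numbers, and it is Donsker by \cite[Theorem 2.5.6]{VW}. This gives both forms of (HL3).
\end{proof}

\end{document}
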